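\documentclass[12pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sign}{sign}

\title{\LARGE A two-row argument for nonsmooth rank-one\\ symmetric matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\vspace*{-15mm}

\begin{abstract}
Comparing two rows of a sign matrix yields a short proof that every second-order stationary point of $\ell_1$ rank-one symmetric matrix factorization is a global minimum.
\end{abstract}

\section{Introduction}

This note gives a short proof of the following theorem of Guan and So \cite{guan2024} and Josz and Lai \cite{josz2025}.

\begin{theorem}
\label{thm:main}
Let $u \in \mathbb{R}^n$ and define $f:\mathbb{R}^n\to\mathbb{R}$ by
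\begin{equation*}
    f(x) := \frac{1}{2} \sum_{i,j=1}^n |x_ix_j-u_iu_j|.
\end{equation*}
Every second-order stationary point of $f$ is equal to $u$ or $-u$, and is therefore a global minimum.
\end{theorem}

As in those works, $x$ is second-order stationary if $0\in\partial f(x)$ and the second subderivative $d^2f(x|0)$ is nonnegative. The landscape of $f$ was first studied in \cite{josz2018}, and a nonnegative variant was treated in \cite{fattahi2020}. More recently, it has served to establish global convergence of the subgradient method \cite{cai2026}. We know of two arguments for Theorem \ref{thm:main}, and both begin by determining all the first-order stationary points. Guan and So \cite[Theorem 3.1]{guan2024} distinguish seven cases, some of them further subdivided; according to \cite{josz2025}, one case is not written out. Josz and Lai \cite[Lemmas 1 and 2]{josz2025} examine the possible positions of the roots and jumps of a monotone step function, a tool from \cite{josz2018,josz2022}. They exclude the last configuration with a test direction, and handle the zero entries of $u$ by a separate reduction.

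We need only one consequence of that classification, namely that stationary points satisfy $|x_i|\leqslant|u_i|$ for all $i$. Our contribution is a direct proof of this bound. It consists of observing twice that a vanishing sum with a positive term also has a negative term. It has no cases, no step function and no ordering of the coordinates, and zero entries play no special role. For the second-order step, we borrow the direction $\pm u-x$ and the expansion of $f$ from \cite[Lemma 3]{josz2025}. We shorten that step by noting that the bound defines a convex set on which $f$ is quadratic, and by choosing the sign so that nothing else needs to be known about $x$.

\section{Proof of Theorem \ref{thm:main}}

We write $\langle\cdot,\cdot\rangle$ for the dot product and $|\cdot|_1$ for the entrywise $\ell_1$-norm. Let $\sign(t)$ be $\{-1\}$, $[-1,1]$ or $\{1\}$ according as $t<0$, $t=0$ or $t>0$; it is applied to matrices entry by entry. The only outside result we use is the chain rule \cite[Theorem 10.6]{rockafellar2009}: if $g$ is finite and convex and $F$ is continuously differentiable, then $g\circ F$ is regular and $\partial(g\circ F)(x)=\nabla F(x)^*\partial g(F(x))$. With $g=|\cdot|_1/2$ and $F(x)=xx^T-uu^T$, it says that the subgradients of $f$ at $x$ are the vectors $(S+S^T)x/2$ with $S\in\sign(xx^T-uu^T)$. This set of matrices is convex and closed under transposition, so
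\begin{equation}
\label{eq:stationary}
    0\in\partial f(x) \quad\Longleftrightarrow\quad \Lambda x=0 ~\text{ for some symmetric }~ \Lambda\in\sign(xx^T-uu^T).
\end{equation}
The entries of such a matrix lie in $[-1,1]$ and satisfy
\begin{equation}
\label{eq:sign}
    \Lambda_{ij}<1 ~\Longrightarrow~ x_ix_j\leqslant u_iu_j, \qquad\qquad \Lambda_{ij}>-1 ~\Longrightarrow~ x_ix_j\geqslant u_iu_j.
\end{equation}
The theorem follows from two lemmas about the box
\begin{equation*}
    B:=\{y\in\mathbb{R}^n : |y_i|\leqslant|u_i|,~ i=1,\hdots,n\}.
\end{equation*}

\begin{lemma}
\label{lemma:box}
$0\in\partial f(x) \quad\Longrightarrow\quad x\in B$.
\end{lemma}

\begin{proof}
Take $\Lambda$ as in \eqref{eq:stationary}. If $D$ is diagonal with diagonal entries $\pm1$, then replacing $(x,u,\Lambda)$ by $(Dx,Du,D\Lambda D)$ affects neither the hypothesis nor the conclusion. We may thus assume that $x$ has nonnegative entries.

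Suppose that $x_i>|u_i|$ for some $i$. Then $\Lambda_{ii}=1$, so the term $j=i$ is positive in
\begin{equation*}
    \sum_{j=1}^n\Lambda_{ij}x_j=0.
\end{equation*}
Some term is therefore negative: fix $j$ such that $x_j>0$ and $\Lambda_{ij}<0$. Subtracting row $j$ of $\Lambda x=0$ from row $i$ gives
\begin{equation*}
    \sum_{k=1}^n(\Lambda_{ik}-\Lambda_{jk})x_k=0.
\end{equation*}
By symmetry of $\Lambda$, the term $k=i$ equals $(1-\Lambda_{ij})x_i>0$. Again some term is negative: fix $k$, possibly equal to $j$, such that $x_k>0$ and $\Lambda_{ik}<\Lambda_{jk}$. We now have $\Lambda_{ij}<1$, $\Lambda_{ik}<1$ and $\Lambda_{jk}>-1$, so \eqref{eq:sign} yields
\begin{equation*}
    0<x_ix_j\leqslant u_iu_j, \qquad 0<x_ix_k\leqslant u_iu_k, \qquad u_ju_k\leqslant x_jx_k.
\end{equation*}
Multiplying the first two and then applying the third, we obtain
\begin{equation*}
    x_i^2\,x_jx_k ~\leqslant~ u_i^2\,u_ju_k ~\leqslant~ u_i^2\,x_jx_k.
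\end{equation*}
As $x_jx_k>0$, this contradicts $x_i>|u_i|$.
\end{proof}

The second lemma involves the second subderivative \cite[Definition 13.3]{rockafellar2009}, which for the zero vector reads
\begin{equation*}
    d^2f(x|0)(w):=\liminf_{t\searrow0,\;w'\to w}\frac{f(x+tw')-f(x)}{t^2/2}.
\end{equation*}

\begin{lemma}
\label{lemma:curvature}
$x\in B ~\text{ and }~ d^2f(x|0)(w)\geqslant0 ~\text{ for all } w\in\mathbb{R}^n \quad\Longrightarrow\quad x=\pm u$.
\end{lemma}

\begin{proof}
Choose $s\in\{\pm1\}^n$ such that $s_iu_i=|u_i|$ for all $i$. Replacing $(u,s)$ by $(-u,-s)$ changes neither $f$ nor $B$, so we may assume that $\langle s,x\rangle\geqslant0$. For all $y\in B$, we have $s_is_j(u_iu_j-y_iy_j)\geqslant|u_iu_j|-|y_iy_j|\geqslant0$, and hence
\begin{equation}
\label{eq:quadratic}
    f(y)=\frac12\sum_{i,j=1}^n s_is_j(u_iu_j-y_iy_j)=\frac12\langle s,u\rangle^2-\frac12\langle s,y\rangle^2.
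\end{equation}
Let $w:=u-x$. Since $s_iw_i=|u_i|-s_ix_i\geqslant0$, we have $\langle s,w\rangle=|w|_1$. The segment from $x$ to $u$ lies in $B$, so \eqref{eq:quadratic} gives, for all $t\in[0,1]$,
\begin{equation}
\label{eq:descent}
    f(x+tw)-f(x) ~=~ -t\langle s,x\rangle|w|_1-\frac{t^2}{2}|w|_1^2 ~\leqslant~ -\frac{t^2}{2}|w|_1^2.
\end{equation}
Thus $0\leqslant d^2f(x|0)(w)\leqslant-|w|_1^2$, which forces $w=0$.
\end{proof}

A second-order stationary point lies in $B$ by Lemma \ref{lemma:box}, and so equals $\pm u$ by Lemma \ref{lemma:curvature}. Since $f\geqslant0$ and $f(\pm u)=0$, Theorem \ref{thm:main} is proved.

Although we did not need it, the classification in \cite[Theorem 3.1]{guan2024} and \cite[Lemma 2]{josz2025} is a by-product: with $s$ as above, $(\partial f)^{-1}(0)=\{x\in B:\langle s,x\rangle=0\}\cup\{\pm u\}$. Indeed, a stationary point lies in $B$, and the directional derivatives of $f$ there are nonnegative by regularity. The equality in \eqref{eq:descent} then gives $\langle s,x\rangle=0$ or $w=0$. Conversely, \eqref{eq:stationary} holds with $\Lambda=-ss^T$ on the first set and with $\Lambda=0$ at $\pm u$.

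\end{document}
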